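# Convergence and Cycles of Aspiration Learning in the Prisoners' Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players repeat a prisoners' dilemma, and each tends to drop an action that pays less than his average past payoff. Cho and Matsui (2003) analyzed this process for symmetric payoffs and small inertia, and left open whether it can cycle when the loss from being cheated is large. We allow asymmetric payoffs and any common level of inertia, excluding finitely many explicit hypersurfaces of parameters. Suppose that the behavior rule is smoothed by a small perception error from a regular class, which includes the normal, logistic and Student distributions. Then aspirations converge with probability one to a point near one of at most four explicit payoff vectors. We determine exactly when cooperation is certain. In the remaining games we find a critical tail index of the error: above it cooperation has probability zero, and below it cooperation survives for suitable errors. Regularity cannot be dropped. Throughout the open case, with small inertia, there are smooth rules arbitrarily close to the step rule under which aspirations circle a fixed triangle forever with positive probability.

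**Keywords.** aspiration, chain transitivity, cooperation, limit cycles, prisoners' dilemma, satisficing, stochastic approximation

## 1 Introduction

A satisficing player in the sense of Simon (1955) changes his action only when its payoff disappoints him. If the standard for disappointment is the average of his own past payoffs, then behavior moves the standard and the standard moves behavior. This paper asks whether two such players ever settle down in the prisoners' dilemma, and where.

We use the model of Cho and Matsui (2003, CM). Let $g$ be the gain from defecting against a cooperator, $\ell$ the cooperator's loss, and $p$ the probability that a disappointed player keeps his action. For symmetric games and small $p$, their Theorem 7.3 predicts cooperation if $g,\ell<1$. If $g>1$, it identifies outcomes in which one player exploits the other. It does not cover $g<1<\ell$. When $g,\ell>1$ and $g^2+1\le \ell^2+\ell$, it gives only the local stability of the aspiration pairs $(0,1)$ and $(1,0)$. CM leave global convergence open in that case, and mention a stable limit cycle as a possibility.

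Our convergence theorem covers generic prisoners' dilemmas, symmetric or not, with no smallness condition on $p$. It assumes that the rule is smoothed by a small perception error that is regular in the sense of Section 4. The two players may have different error distributions. Aspirations then converge almost surely to a single point, and we list its possible locations. Cooperation is certain if and only if $g_i<1+p(1+\ell_i)$ for both players. In the case left open by CM, with small $p$ and with normal, logistic or Cauchy errors, the limit is almost surely near $(0,1)$ or $(1,0)$.

The form of the perturbation matters in two ways. First, errors with heavy tails can keep cooperation alive when the gain from defection is above the threshold, and we compute the critical tail index. Second, without regularity the suspected cycle does occur, and its size does not shrink with the perturbation. CM state their theorem for all rules close to the step rule, while their proof imposes further conditions on the shape of the rule. These two results show that some such conditions are needed.

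The closest earlier work is CM. The inequality $g>1+p(1+\ell)$ and the symmetric versions of our exploitation outcomes already appear in their analysis. Their suspicion of a cycle comes from the deterministic model of Posch, Pichler, and Sigmund (1999). Karandikar, Mookherjee, Ray, and Vega-Redondo (1998) and Chasparis, Arapostathis, and Shamma (2013) study a different process, with constant gain and trembling aspirations, through its invariant distribution. Masuda and Nakamura (2011) simulate a related rule.

Our general tools are borrowed. We use the limit set theory of Benaïm (1999) and Benaïm and Hirsch (1995), and the nonconvergence theorem of Pemantle (1990) as extended by Raimond and Tarrès (2023). We also use the order arguments for competitive systems that go back to Hirsch (1982); Benaïm (2000) applies such arguments to stochastic approximation. Our own work lies in the analysis of the thin layers in which a player is on the verge of disappointment.

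Section 2 describes the model, and Section 3 illustrates the difficulty. Section 4 defines regular perturbations. Section 5 collects what we need from stochastic approximation. Section 6 states the results, and Section 7 concludes. Proofs are in the appendices.

## 2 Model

The component game is

$$
\begin{array}{c|cc}
 & C & D\\ \hline
C & 1,\ 1 & -\ell_1,\ 1+g_2\\
D & 1+g_1,\ -\ell_2 & 0,\ 0
\end{array}
\tag{2.1}
$$

with $g_i,\ell_i>0$. Every prisoners' dilemma takes this form after a positive affine change of each player's payoffs. Write $u(s)$ for the payoff vector at outcome $s$, and $V$ for the convex hull of the four payoff vectors. Outcomes are ordered $CC,CD,DC,DD$, and $j$ always denotes the opponent of $i$.

The first outcome $s_1$ is arbitrary. After period $t$, the aspiration vector is

$$a_t=\frac1t\sum_{k=1}^t u(s_k).$$

Player $i$ then repeats his action with probability $h_i(u_i(s_t)-a_{i,t})$, independently of the opponent. Here $h_i$ is a *sigmoid function*: a weakly increasing $C^2$ map from $\mathbb R$ to $(0,1)$, with limit $p\in(0,1)$ at $-\infty$ and limit $1$ at $+\infty$. It approximates the step rule $\overline h(z)=p+(1-p)\mathbf 1_{z\ge0}$.

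Put $q=1-p$ and $k_i=1-h_i$. Player $i$'s switching probabilities at $CC$ and at $DD$ are

$$x_i=k_i(1-a_i),\qquad y_i=k_i(-a_i).$$

Both increase with $a_i$. For fixed $a$, outcomes follow a Markov chain with a positive transition matrix $P(a)$. Its invariant distribution is denoted by $\sigma_a$.

## 3 Example

This section is informal. Take the symmetric game with $g=2$ and $\ell=3$, let $p$ be close to zero, and suppose that both players use the step rule.

Inside the unit square, play is absorbed at $CC$, and aspirations head for $(1,1)$. Above the square, player 2 is disappointed by $CC$. Play rotates through $CC$, $CD$ and $DD$, and aspirations head for $(-2/3,4/3)$. When they reach the axis $a_1=0$, player 1 begins to tolerate $DD$, and they slide down the axis to $(0,1)$.

These motions fit together into a circuit

$$(0,1)\to(1,1)\to(0,6/5)\to(0,1).$$

Whether the process stops at a corner or goes around again depends on the rule near its discontinuity. The phase diagram of the step rule cannot settle this.

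## 4 Regular perturbations

Suppose that player $i$ perceives his aspiration level with an error $\epsilon Z_i$, drawn afresh in each period. Then

$$k_i(z)=K_i(z/\epsilon),\qquad K_i(z)=q\Pr(Z_i>z).\tag{4.1}$$

**Definition 4.1** *$K_i$ is regular if $Z_i$ has a positive, symmetric, continuously differentiable density that is nonincreasing on $[0,\infty)$, and its tail index*

$$\theta_i=\liminf_{z\to\infty}\frac{z|K_i'(z)|}{K_i(z)}$$

*is positive.*

Normal and logistic errors have index $\infty$. A Student error with $\nu>0$ degrees of freedom has index $\nu$, so a Cauchy error has index $1$. We write $\theta=\min\{\theta_1,\theta_2\}$.

Regularity gives $k_i(0)=q/2$, and $|k_i'(z)|$ is nonincreasing in $|z|$. Moreover, $z|K_i'(z)|\le2K_i(z/2)$ for $z>0$. Hence, as $\epsilon\to0$, $h_i\to\overline h$ and $h_i'\to0$ uniformly outside any neighborhood of zero.

## 5 Stochastic approximation

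The mean dynamics are

$$\dot a=\Psi(a)=\sigma_au-a.\tag{5.1}$$

Let $\Phi_\tau$ be the flow and $J$ the Jacobian of $\Psi$. Since $\sigma_au\in V$, every compact invariant set lies in $V$.

A stationary state is a *sink* if both eigenvalues of $J$ have negative real parts, and a *saddle* if $\det J<0$. An *attractor* is a nonempty compact invariant set that attracts a neighborhood of itself uniformly. A nonempty compact invariant set $L$ is *(internally) chain transitive* if the flow restricted to $L$ has no attractor other than $L$. We write $N_\rho$ for the $\rho$-neighborhood.

We use three known facts. For the first two, see Benaïm (1999, Section 5). The third follows from Benaïm and Hirsch (1995); see also Benaïm (1999, Theorem 6.12).

**(F1)** A chain transitive set is connected, and it lies in any attractor whose basin it meets. The $\alpha$- and $\omega$-limit sets of a bounded orbit are chain transitive.

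**(F2)** If a closed set $U$ meets a chain transitive set $L$, and $\Phi_\tau(L\cap U)\subset\operatorname{int}U$ for some $\tau\ne0$, then $L\subset\operatorname{int}U$.

**(F3)** If a chain transitive set has more than one point and all its stationary states are saddles, then it contains a *loop*. By this we mean a Jordan curve that is either a periodic orbit or a finite union of saddles and orbits joining them.

The theorem behind (F3) assumes that stationary states are isolated. This can be arranged by changing $\Psi$ away from the set in question.

**Lemma 5.1** *Let $h_1,h_2$ be any sigmoid functions, and let $L$ be the set of accumulation points of $(a_t)$.*

[1] *Almost surely, $L$ is chain transitive, and there is a sequence $\tilde a_t$ with $\tilde a_t-a_t\to0$ and*

$$\sum_t\big|\tilde a_{t+1}-\Phi_{1/(t+1)}(\tilde a_t)\big|<\infty.\tag{5.2}$$

[2] *The probability that $a_t$ converges to a saddle is zero.*

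[3] *For every attractor $\mathcal A$, $\Pr(L\subset\mathcal A)>0$.*

**Proof.** See Appendix A.

## 6 Analysis

### 6.1 Candidate outcomes

Define

$$
A_i=g_i-1-p(1+\ell_i),\qquad B_i=2+\ell_i-pg_i,\qquad E_i=2p(g_i-\ell_i)-1-3p,
$$

$$
w_i=\frac{(1+g_j)(g_i+q+q\ell_i)-(2+\ell_i)(\ell_j+qg_j)}{1+g_j+2(\ell_j+qg_j)},\qquad \Delta=B_1B_2-A_1A_2 .
$$

We call the parameters *generic* if these nine numbers are nonzero. For a given symmetric game, this excludes finitely many values of $p$. Directly from the definitions,

$$A_i+B_i=q(1+g_i+\ell_i)>0,\qquad B_i<0\ \Rightarrow\ E_i>0\ \Rightarrow\ A_i>0.\tag{6.1}$$

In the limit $\epsilon\to0$, a lone defector keeps his action and a lone cooperator switches with probability $q$. Two limiting chains describe the dynamics.

**Both aspirations positive.** Here $y_1=y_2=q$. The invariant distribution is proportional to

$$\big(q^2,\ \ x_2+px_1-x_1x_2,\ \ x_1+px_2-x_1x_2,\ \ x_1+x_2-x_1x_2\big).$$

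If $\Sigma(x)$ is the sum of these weights, the expected payoffs are

$$f_i(x)=1+\frac{F_i(x)}{\Sigma(x)},\qquad F_i(x)=A_ix_i-B_ix_j+(2+\ell_i-g_i)x_1x_2.\tag{6.2}$$

Thus $A_i$ measures what player $i$ gains from a breakdown of cooperation that he starts, and $B_i$ what he loses from one that the opponent starts.

**Player 1 satisfied with $CC$, and $a_2$ positive.** Here $x_1=0$ and $y_2=q$. With $y=y_1$ and $x=x_2$, the weights are $(qy/x,\ y/q,\ 1-y,\ 1)$. Let $\mu$ be $y$ divided by their sum. The expected payoffs are

$$
\begin{aligned}
\varphi_1(y,x)&=\mu\Big[\frac qx-1+(1+g_1)\Big(\frac1y-\frac1{y^\circ}\Big)\Big], & y^\circ&=\frac{q(1+g_1)}{\ell_1+qg_1},\\
\varphi_2(y,x)&=1+\mu(2+\ell_2)\Big(\frac1{y^*}-\frac1y\Big), & y^*&=\frac{q(2+\ell_2)}{g_2+q+q\ell_2}.
\end{aligned}\tag{6.3}
$$

They extend smoothly to $x=0$, with value $(1,1)$. Observe that

$$y^*<q\iff A_2>0,\qquad y^\circ<q\iff B_1>3,\qquad y^*<y^\circ\iff w_2>0,$$

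and that $\varphi(y^\circ,q)=(0,1+w_2)$.

Define the payoff vector $u^i$, at which player $i$ exploits player $j$, by

$$
(u^i_i,\,u^i_j)=\begin{cases}(1+A_i/3,\ \ 1-B_j/3)&\text{if }B_j\le3,\\ (1+\max\{w_i,0\},\ \ 0)&\text{if }B_j>3.\end{cases}
$$

Define $\hat u=f(q,q)$, so that $\hat u_i=1+E_i/(2+4p)$. This is the payoff when both players are disappointed by $CC$. Let $\mathcal K$ be the set that consists of

- $u^i$, for each $i$ with $A_i>0$ and $B_j>0$;
- $\hat u$, if $E_1>0$ and $E_2>0$.

By (6.1), for generic parameters $\mathcal K$ is empty if and only if $A_1,A_2<0$.

### 6.2 Convergence

A stationary state with almost constant cooperation turns out to require

$$B_1>0,\qquad B_2>0,\qquad\Delta>0.\tag{6.4}$$

When $\mathcal K\neq\emptyset$, define the critical tail index by

$$
\theta^*=\begin{cases}
0&\text{if (6.4) fails},\\[2pt]
\dfrac{\sqrt{B_1B_2}-\sqrt{A_1A_2}}{\sqrt{B_1B_2}+\sqrt{A_1A_2}}&\text{if (6.4) holds and }A_1,A_2>0,\\[8pt]
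\infty&\text{if (6.4) holds and }A_1A_2<0.
\end{cases}
$$

Fix any $\rho>0$ so small that the $\rho$-neighborhoods of the points of $\mathcal K\cup\{(1,1)\}$ are disjoint. We say that *the players cooperate* if $a_t$ converges to a point of $N_\rho((1,1))$ and $CC$ has limiting frequency at least $1-\rho$.

**Theorem 6.1** *Let the parameters be generic, and let the rules be given by (4.1) with $K_1,K_2$ regular. Statements [1]–[3] hold for all sufficiently small $\epsilon>0$.*

[1] *With probability one, $a_t$ converges to a stationary state $a_\infty$, the frequencies of the outcomes converge to $\sigma_{a_\infty}$, and either the players cooperate or $a_\infty\in N_\rho(\mathcal K)$.*

[2] *For each $z\in\mathcal K$, $\Pr(a_\infty\in N_\rho(z))>0$. Hence the players cooperate with probability one if and only if $g_i<1+p(1+\ell_i)$ for $i=1,2$.*

[3] *If $\mathcal K\ne\emptyset$ and $\theta>\theta^*$, then $a_\infty\in N_\rho(\mathcal K)$ with probability one.*

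[4] *The bound in [3] is sharp. Suppose that $\mathcal K\neq\emptyset$, and that $K$ is regular with $z|K'(z)|/K(z)\to\theta\in(0,\theta^*)$. Then there are $\lambda_1,\lambda_2>0$ such that, with $K_i(z)=K(\lambda_iz)$, the players cooperate with positive probability for all sufficiently small $\epsilon$. In a symmetric game one can take $\lambda_1=\lambda_2=1$.*

**Proof.** See Appendix B.

In a symmetric game we drop the subscripts. If $A>0$, then

$$\theta^*=\max\Big\{0,\ \frac{3+p-(1+p)(g-\ell)}{(1-p)(1+g+\ell)}\Big\}<1.$$

Part [3] therefore applies to normal, logistic and Cauchy errors. Heavier tails can change the prediction. For $g=3/2$, $\ell=1/2$ and $p<1/3$, we have $\theta^*=2/(3q)$. Student errors with $1/2$ degree of freedom then lead to cooperation with positive probability, however small $p$ and $\epsilon$ are. So part [2] of Theorem 7.3 in CM needs a restriction on the sigmoid functions.

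The numerator of $w$ is $(g^2+1-\ell^2-\ell)+p(g-1-\ell)$. If $g^2+1\le\ell^2+\ell$, then $g<1+\ell$, and so $w<0$. Likewise, $w<0$ forces $g<1+\ell$, which gives $E<0$ and $B>A$. If also $A>0$, then $y^\circ<y^*<q$, and so $B>3$. Such parameters are generic, and $\mathcal K=\{(0,1),(1,0)\}$. This answers the question of CM for regular errors whose tail index is at least one.

**Corollary 6.2** *Consider a symmetric game with $g,\ell>1$ and $g^2+1\le\ell^2+\ell$, and let $p<(g-1)/(1+\ell)$. If $K_1,K_2$ are regular with $\theta\ge1$ and $\epsilon$ is sufficiently small, then $a_t$ converges almost surely to a point of $N_\rho(\{(0,1),(1,0)\})$.*

### 6.3 Cycles

For general sigmoid functions, the answer in the same games is negative.

**Theorem 6.3** *Consider a symmetric game and an inertia level with $A>0$ and $w<0$, as in Corollary 6.2. Let $\mathcal T$ be the boundary of the triangle with vertices $(0,1)$, $(1,1)$ and $(0,1+A/B)$. For every $\rho>0$ there are $C^\infty$ sigmoid functions $h_1,h_2$ with the following properties.*

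[1] *$h_i(0)=(1+p)/2$, and $|h_i-\overline h|<\rho$ outside $(-\rho,\rho)$.*

[2] *With positive probability, the set of accumulation points of $(a_t)$ is within Hausdorff distance $\rho$ of $\mathcal T$.*

**Proof.** See Appendix C.

In the construction, satisfied players tremble at small constant rates, and player 2 has a much sharper threshold than player 1. The ratio of the tremble rates is chosen so that aspirations dip below $a_2=1$ near $(0,1)$ and come back up only near $(1,1)$.

## 7 Conclusion

With small regular perception errors, aspiration learning converges in every generic prisoners' dilemma. The possible limits other than cooperation depend only on the payoffs and the inertia. Whether cooperation coexists with them depends also on the errors.

Some questions remain. We have not treated nongeneric parameters. When $\theta\le\theta^*$, Theorem 6.1 gives convergence, but it does not decide for every pair of error distributions whether cooperation has positive probability. Finally, our cycle uses two different sigmoid functions, and we have not determined whether it can arise with a common one.

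## A Proof of Lemma 5.1

We remove the Markov dependence by the Poisson equation, as in Benveniste, Métivier, and Priouret (1990). Let $\phi_a$ solve

$$\phi_a-P(a)\phi_a=u-\sigma_au,\qquad\sigma_a\phi_a=0.$$

It is $C^2$ in $a$. Put

$$\hat a_t=a_t+\frac{(P(a_t)\phi_{a_t})(s_t)}{t+1},\qquad \xi_{t+1}=\phi_{a_t}(s_{t+1})-(P(a_t)\phi_{a_t})(s_t).$$

Since $a_t\in V$ and $a_{t+1}-a_t=O(1/t)$, substitution gives

$$\hat a_{t+1}=\hat a_t+\frac{\Psi(\hat a_t)+\xi_{t+1}+r_{t+1}}{t+1}.\tag{A.1}$$

Here $(\xi_t)$ is a bounded martingale difference sequence, and $(r_t)$ is adapted with $r_t=O(1/t)$.

**Part [1].** The series $\sum(\xi_t+r_t)/t$ converges almost surely. The limit set of a bounded recursion (A.1) with this property is chain transitive (Benaïm (1999, Proposition 4.1 and Theorem 5.7)).

Set $\tilde a_t=\hat a_t+\sum_{k>t}(\xi_k+r_k)/k$. Then $\tilde a_{t+1}=\tilde a_t+\Psi(\hat a_t)/(t+1)$ and $\mathbb E|\tilde a_t-\hat a_t|=O(t^{-1/2})$. The terms of (5.2) therefore have expectation $O(t^{-3/2})$.

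**Part [2].** We use the following case of Raimond and Tarrès (2023, Theorem 2.2.4). Suppose that in (A.1), $\Psi$ is $C^2$, $\xi_t$ is bounded, and $\sum|r_t|^2<\infty$. Suppose also that the conditional second moment of the unstable component of $\xi_t$ at a given saddle is bounded away from zero. Then convergence to that saddle has probability zero.

The payoff vectors are not collinear. So for $v\ne0$, the function $v\cdot u$ is not constant across outcomes, and neither is $v\cdot\phi_a$. Since $P(a)$ is positive and $V$ is compact, the conditional covariance of $\xi_t$ is uniformly positive definite. The theorem thus applies to each saddle. Saddles are isolated, so there are at most countably many.

**Part [3].** Choose $\delta$ so that the closure of $N_{2\delta}(\mathcal A)$ lies in the basin of $\mathcal A$. Choose $S$ so that $\Phi_\tau(N_{2\delta}(\mathcal A))\subset N_\delta(\mathcal A)$ for $\tau\ge S$. Every finite continuation of $s_1$ has positive probability, and $\mathcal A\subset V$. Hence $\Pr(\hat a_T\in N_{2\delta}(\mathcal A))>0$ for all large $T$.

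Given the history up to $T$, Doob's inequality shows that, with probability at least $1/2$, all sums $\sum_{t=T+1}^n(\xi_t+r_t)/t$ are $O(T^{-1/2})$. Let period $t$ last $1/t$ units of time. On this event, and for large $T$, Gronwall's inequality keeps the process within $\delta$ of the orbit of $\hat a_t$ for $S+1$ units of time, from every starting date $t\ge T$. The process then returns to $N_{2\delta}(\mathcal A)$ infinitely often, and (F1) gives $L\subset\mathcal A$. *Q.E.D.*

## B Proof of Theorem 6.1

Auxiliary constants do not depend on $\epsilon$, and $\epsilon$ is taken small after they have been fixed. The letter $c$ denotes positive constants of this kind. Let

$$\mathcal B=\prod_{i=1,2}\big[-\tfrac34\ell_i,\ 1+\tfrac34g_i\big].$$

### B.1 Lemmata

**Lemma B.1** *$\mathcal B$ is forward invariant. There is $y_0>0$ such that, for small $\epsilon$, every compact invariant set lies in $\operatorname{int}\mathcal B\cap\{y_1,y_2\ge y_0\}$.*

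**Proof.** Under $\sigma=\sigma_a$, player 1 switches equally often in the two directions:

$$\sigma_{CC}\,x_1+\sigma_{CD}\,k_1(-\ell_1-a_1)=\sigma_{DD}\,y_1+\sigma_{DC}\,k_1(1+g_1-a_1).$$

For $a_1\ge-\ell_1$, this yields

$$\tfrac q2\,\sigma_{CD}\le y_1(\sigma_{DD}+\sigma_{DC}).\tag{B.1}$$

Hence $\sigma_{CD}\le2/3$, and likewise $\sigma_{DC}\le2/3$. So $\sigma_au\in\operatorname{int}\mathcal B$ for $a\in V\cup\mathcal B$, and $\mathcal B$ is forward invariant. At a point of a compact invariant set $L$ where $a_i$ is extremal, we have $a_i=\sigma_au_i$. Thus $L\subset\operatorname{int}\mathcal B$.

If no $y_0$ exists, there are sets $L$, along a sequence $\epsilon\to0$, with, say, $\min_Ly_1\le\min_Ly_2$ and $\min_Ly_1\to0$. Where $a_i$ is minimal on $L$, (B.1) and its mirror image give $a_i\ge-2\ell_iy_i/q$. Since $y_i\to0$ if $a_i$ stays below a negative constant, it follows that $\liminf\min_La_i\ge0$ for both $i$.

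Now work at the leftmost point of $L$. There $y_1\le y_2$, $y_1\to0$ and $a_1<0$. The balance equations at $CC$ and $DC$ give $\sigma_{CC}(x_1+x_2)\ge\sigma_{DD}y_1y_2$ and $\sigma_{DC}\ge\sigma_{DD}\,py_2$. So

$$\frac{\sigma_{CC}+\sigma_{DC}}{y_1\sigma_{DD}}\ge\frac{y_2}{x_1+x_2}+p\,\frac{y_2}{y_1}.\tag{B.2}$$

The right side tends to infinity. Indeed, along a subsequence on which $y_2/y_1$ is bounded, both $y_i$ tend to zero. Then $a_i<0$, $a_i\to0$ and $|a_i|/\epsilon\to\infty$. For $0<\theta'<\theta$, regularity gives

$$\frac{x_i}{y_i}\le\Big(\frac{|a_i|}{1+|a_i|}\Big)^{\theta'}\to0,$$

so the first term diverges.

By (B.1) and (B.2), $\sigma_{CD}=o(\sigma_{CC}+\sigma_{DC})$. Hence $\sigma_au_1>0>a_1$, a contradiction. *Q.E.D.*

We can now make the approximations of Section 6.1 precise. The invariant distribution is a rational function of the eight switching probabilities, which lie in $[0,q]$. It is smooth on the compact set where $y_1,y_2\ge\delta$ and a lone cooperator switches with probability at least $q/2$, because there $CC$ can be reached from every outcome. Thus, for every $\delta>0$,

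$$
\begin{aligned}
\Psi(a)&=f^\epsilon(x_1,x_2,a)-a&&\text{on }\mathcal B\cap\{a_1,a_2\ge\delta\},\\
\Psi(a)&=\varphi^\epsilon(y_1,x_2,a)-a&&\text{on }\mathcal B\cap\{y_1\ge\delta,\ a_1\le1-\delta,\ a_2\ge\delta\}.
\end{aligned}\tag{B.3}
$$

The last argument accounts for the six other switching probabilities. As $\epsilon\to0$, $f^\epsilon\to f$ and $\varphi^\epsilon\to\varphi$ uniformly, together with all first derivatives.

If $x=(x_1,x_2)=0$, then $CC$ is absorbing. So the derivative of $\sigma_au$ with respect to any switching probability other than $x_1,x_2$ is $O(|x|)$. Put

$$\beta_i(x)=(B_ix_j-A_ix_i)/q^2.$$

As $\epsilon\to0$ and $x\to0$,

$$1-f_i^\epsilon=\beta_i(x)+o(|x|),\qquad \partial_xf^\epsilon\to-\partial_x\beta,\qquad\partial_af^\epsilon=o(|x|).\tag{B.4}$$

Let $H=\partial_xf^\epsilon$ and $d_i=dx_i/da_i>0$. In the first region of (B.3), $J=H\operatorname{diag}(d_1,d_2)-\mathrm{Id}+o(1)$, so

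$$\det J=d_1d_2\det H-\sum_i(H_{ii}+o(1))\,d_i+1+o(1).\tag{B.5}$$

We also record two properties of $F_i$. It is affine in each variable, and its values at the corners of $[0,q]^2$ are $0$, $qA_i$, $-qB_i$ and $qE_i$. By (6.1), on $[0,q]^2\setminus\{0\}$,

$$F_i<0\ \text{ if }A_i<0,\qquad F_i>0\ \text{ if }B_i<0.\tag{B.6}$$

Next, for $x_1,x_2>0$, put $\omega_i=1/x_i-1/(1+p)>0$. Then

$$\frac{F_i}{x_1x_2}=A_i\omega_j-B_i\omega_i-\frac q{1+p}.\tag{B.7}$$

**Lemma B.2** *Fix a small $\delta>0$. For small $\epsilon$ the following hold.*

**(i)** *If $E_1,E_2>0$, one sink attracts all of $\mathcal B\cap\{a_1,a_2\ge1+\delta\}$. It tends to $\hat u$ as $\epsilon\to0$.*

**(ii)** *If $A_2,B_1>0$, one sink attracts all of*

$$\mathcal W_\delta=\mathcal B\cap\{y_1\ge\delta,\ x_2\ge\delta,\ a_1\le1-\delta\}.$$

*It tends to $u^2$ as $\epsilon\to0$. The same holds with the players exchanged.*

We call these the *principal sinks*. The basin of each is connected and meets $\partial\mathcal B$.

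**Proof.** In (i), the map $a\mapsto\sigma_au$ converges in $C^1$ on the rectangle to the constant $\hat u$. It is therefore a contraction of the rectangle into itself, and the claim follows.

For (ii), note that $\varphi_1(q,x)=1-B_1x/\Sigma(0,x)$. Thus, for every $\delta'>0$, there is $r\in(0,\delta]$ such that

$$\Psi_1<0\quad\text{on }\mathcal B\cap\{a_1=1-r,\ x_2\ge\delta'\}.\tag{B.8}$$

*Case 1: $y^*<y^\circ$.* Fix $y'\in(y^*,\min\{y^\circ,q\})$. By (6.3), $\Psi_1\ge c$ on the strip $\{\delta\le y_1\le y',\ a_2\ge1/2\}$, which has width $O(\epsilon)$. An orbit from $\mathcal W_\delta$ therefore reaches $\{y_1\ge y'\}$ in time $O(\epsilon)$. Meanwhile $a_2$ falls by at most $O(\epsilon)$, so $x_2$ stays above a constant $\delta'>0$.

Take $r$ as in (B.8). On the rectangle $\mathcal B\cap\{y_1\ge y',\ x_2\ge\delta',\ a_1\le1-r\}$, we have $\varphi_2\ge1+2c$ for some $c$. This rectangle is forward invariant, and every orbit in it enters its forward invariant part $\mathcal R$ where $a_2\ge1+c$.

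On $\mathcal R$, $x_2\to q$ and $d_2\to0$. With $d=dy_1/da_1>0$,

$$J=\begin{pmatrix}(\partial_y\varphi_1+o(1))\,d-1+o(1)&o(1)\\O(d)+o(1)&-1+o(1)\end{pmatrix}.$$

The function

$$\varphi_1(y,q)=\frac{q(1+g_1)-(\ell_1+qg_1)y}{2q+y}$$

has a negative derivative. So $\operatorname{tr}J<0<\det J$ on $\mathcal R$.

All stationary states in $\mathcal R$ are thus sinks, and Bendixson's criterion excludes periodic orbits. By the Poincaré–Bendixson theorem, every orbit in $\mathcal R$ converges to a sink. Basins are open and $\mathcal R$ is connected, so there is only one sink.

Any limit $a$ of this sink satisfies $a=\varphi(y,q)$ for some $y\le q$, with $a_1\ge0$, and with $y=q$ if $a_1>0$. Hence $y=\min\{y^\circ,q\}$ and $a=u^2$.

*Case 2: $y^\circ<y^*<q$.* Define $x^*\in(0,q)$ by

$$q/x^*=1+(1+g_1)(1/y^\circ-1/y^*).$$

Write $a=(0,1)+\epsilon\zeta$, and measure time in units of $\epsilon$. By (B.3), the rescaled field converges in $C^1$ on compact sets to

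$$\dot\zeta_1=\mu\,[X+(1+g_1)Y],\qquad\dot\zeta_2=-\mu\,(2+\ell_2)Y,\tag{B.9}$$

where

$$X(\zeta_2)=\frac q{K_2(-\zeta_2)}-\frac q{x^*},\qquad Y(\zeta_1)=\frac1{K_1(-\zeta_1)}-\frac1{y^*}.$$

Both functions have negative derivatives, and they vanish at the coordinates of a unique point $\zeta^*$. The Jacobian of (B.9) at $\zeta^*$ has trace $\mu(1+g_1)Y'<0$ and determinant $\mu^2(2+\ell_2)X'Y'>0$.

Consider the Lyapunov function of Volterra type

$$\Lambda(\zeta)=-(2+\ell_2)\int_{\zeta_1^*}^{\zeta_1}Y-\int_{\zeta_2^*}^{\zeta_2}X.$$

It has compact sublevel sets, and

$$\dot\Lambda=-\mu(2+\ell_2)(1+g_1)Y^2.$$

The only invariant subset of $\{Y=0\}$ is $\{\zeta^*\}$. By LaSalle's principle, $\zeta^*$ attracts the whole plane. A sink, together with any compact subset of its basin, persists under $C^1$ perturbation. So for small $\epsilon$, (5.1) has a sink within $O(\epsilon)$ of $(0,1)=u^2$ that attracts any prescribed compact set of values of $\zeta$.

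It remains to find a compact set that all orbits from $\mathcal W_\delta$ must enter. We may assume $\delta<y^\circ$. Fix $y^\circ<y'<y^*<y''<q$. Choose $x'\in(\delta,q)$ so that $\varphi_1<0$ on $[y',q]\times[x',q]$. The set

$$\mathcal C=\{\delta\le y_1\le y'',\ \delta\le x_2\le x'\}$$

is a fixed compact set in the coordinates $\zeta$.

Suppose that an orbit from $\mathcal W_\delta$ avoids $\mathcal C$. It stays in $\{y_1\ge\delta,\ x_2\ge\delta,\ a_1\le1-r\}$ for three reasons: (B.8) holds on the right side, $\Psi_1>0$ on the left side, and $x_2\le x'$ forces $y_1>y''$ and hence $\Psi_2\ge c$.

The last observation also shows that $x_2\ge x'$ from some time on. After that time, $\Psi_1\le-c$ whenever $y_1\ge y'$, so eventually $y_1\le y'$ for good. Then $\Psi_2\le-c$ forever, which is impossible. *Q.E.D.*

**Lemma B.3** *Fix $\delta>0$. For small $\epsilon$, every stationary state with $\max\{x_1,x_2\}\ge\delta$ is a principal sink or a saddle. If (6.4) fails, this is true of every stationary state.*

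**Proof.** Take a sequence of counterexamples with $\epsilon\to0$, along which $a$, $x$ and $y$ converge to $a^0$, $x^0$ and $y^0$. By Lemma B.1, $y_i^0\ge y_0$ and $a_i^0\ge0$.

First suppose that $x^0=0$. We show that (6.4) then holds. We have $a_i<1$, so by (B.4) a limit point $v$ of $x/|x|$ satisfies $\beta_i(v)\ge0$ for both $i$. If $B_i<0$, then $A_i>0$ and $\beta_i(v)<0$. Hence $B_1,B_2>0$. If $A_1,A_2>0$, the inequalities $B_iv_j\ge A_iv_i$ give $v_1,v_2>0$ and $\Delta\ge0$, so $\Delta>0$ by genericity. Otherwise $\Delta>0$ follows from $B_i>\max\{0,-A_i\}$.

We may therefore assume, after relabeling, that $x_2^0>0$. Then $a_2^0\ge1$.

*Case 1: $a_1^0<1$.* Here $a^0=\varphi(y_1^0,x_2^0)$. From $a_2^0\ge1$ we get $y^*\le q$, so $A_2>0$. If $a_1^0>0$, then $y_1^0=q$, and $a_1^0<1$ gives $B_1>0$. If $a_1^0=0$, then (6.3) gives $y^\circ\le q$, so $B_1\ge3$. The states eventually lie in a fixed set $\mathcal W_{\delta'}$, and they are principal sinks by Lemma B.2.

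*Case 2: $a_1^0\ge1$.* Here $a^0=f(x^0)$. We have $x_1^0>0$, since otherwise $a_1^0=1$ and $0=F_1(x^0)=-B_1x_2^0$. If both coordinates of $a^0$ exceed $1$, then $a^0=\hat u$ and Lemma B.2(i) applies.

For any $i$ with $a_i^0=1$, we have $F_i(x^0)=0$. Then $B_i>0$ by (B.6), and $x^0\ne(q,q)$ because $E_i\neq0$. Differentiating (6.2) at a zero of $F_i$ gives

$$H_{ii}\to\frac{B_ix_j^0}{x_i^0\,\Sigma}>0,\qquad H_{ij}\to-\frac{A_ix_i^0}{x_j^0\,\Sigma}.$$

If $a_i^0=1<a_j^0$, then $x_j^0=q$ and $0<x_i^0<q$. So $d_i\to\infty$ and $d_j\to0$, and (B.5) is eventually negative.

If $a^0=(1,1)$, then (B.7) gives $A_i\omega_j>B_i\omega_i>0$ for both $i$, so $\Delta<0$. Thus $\det H\to\Delta/\Sigma^2<0$. Also $d_1+d_2\to\infty$, so (B.5) is again eventually negative. In both situations the states are saddles. *Q.E.D.*

We next isolate the region in which both players rarely leave $CC$. If (6.4) fails, put $\mathcal Q=\emptyset$. If it holds, there is a positive vector $v$ with $\beta_1(v),\beta_2(v)>0$. Let $\bar x$ be a small positive multiple of $v$, so that $F_i(\bar x)<0$ and $\bar x_i<q/2$. Put

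$$\mathcal Q=\{a:\ a_i\ge1/2,\ x_i\le\bar x_i\ \text{ for }i=1,2\}.$$

On $\mathcal Q$, the outcome $CC$ has invariant probability $1-O(|\bar x|)$. We take $\bar x$ so small that this probability exceeds $1-\rho$, and that all stationary states in $\mathcal Q$ lie in $N_\rho((1,1))$. In particular, $\mathcal Q$ contains no principal sink.

**Lemma B.4** *If $\bar x$ is small enough, then for small $\epsilon$:*

**(i)** *$\partial\Psi_i/\partial a_j<0$ on $\mathcal Q$ for $j\neq i$;*

**(ii)** *every chain transitive set $L$ that meets $\mathcal Q$ lies in $\operatorname{int}\mathcal Q$ and consists of stationary states.*

**Proof.** On $\mathcal Q$ we have $0<1-a_j\le1/2$. The other three arguments of $k_j$, namely $-a_j$, $-\ell_j-a_j$ and $1+g_j-a_j$, are at least as large in absolute value. So the corresponding derivatives of $k_j$ are at most $d_j$ in absolute value. It follows that

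$$\frac{\partial\Psi_i}{\partial a_j}=d_j\Big(-\frac{B_i}{q^2}+O(|\bar x|)+o(1)\Big)<0,$$

which is (i).

For (ii), we first show that $\Psi$ points strictly into $\mathcal Q$ at every point of $L\cap\partial\mathcal Q$. On the side $a_i=1/2$, we have $\Psi_i=1/2-O(|\bar x|)>0$. By symmetry, it remains to consider the top side $x_2=\bar x_2$. If $A_2<0$, then $\Psi_2<0$ there by (B.6).

Suppose that $A_2>0$, and let $z$ be a point of the top side with $\Psi_2(z)\ge0$. We have $F_1<0$ on $[0,\bar x_1]\times[\bar x_2,q]$. This follows from (B.6) if $A_1<0$, and otherwise from (B.7), $F_1(\bar x)<0$ and $F_1(0,x_2)=-B_1x_2$. So for a small $\delta\le\bar x_2$,

$$\Psi_1\le-c\quad\text{on }\mathcal S=\mathcal B\cap\{a_1\ge1-\delta,\ x_1\le\bar x_1,\ x_2\ge\bar x_2\}.$$

If $z_1\le1-\delta$, then $z\in\mathcal W_\delta$. Otherwise the orbit of $z$ moves left and enters $\mathcal S$. When $\Psi_2(z)=0$, this uses $\ddot a_2=J_{21}\Psi_1>0$. By (i), $\Psi_2>0$ on the top side of $\mathcal Q$ to the left of $z$. So the orbit stays in $\mathcal S$ until it reaches $\mathcal W_\delta$. In either case $z$ is in the basin of a principal sink, and $z\notin L$ by (F1).

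Now (F2) gives $L\subset\operatorname{int}\mathcal Q$. Suppose that $z\in L$ is not stationary. If $\Psi_i=0\neq\Psi_j$ at a point, then $d\Psi_i/d\tau=J_{ij}\Psi_j\ne0$ there. After moving $z$ along its orbit, we may thus assume that both components of $\Psi(z)$ are nonzero. Choose a quadrant $U$ with vertex $z$ as follows.

- If $\Psi_i(z)<0<\Psi_j(z)$, let $U=\{a_i\le z_i,\ a_j\ge z_j\}$.
- If both components are positive, let $U=\{a\le z\}$.
- If both are negative, let $U=\{a\ge z\}$.

By (i), along $\partial U\cap\mathcal Q$ the field points strictly inward in the first case, and strictly outward in the other two. Then (F2) gives $L\subset\operatorname{int}U$, contrary to $z\in\partial U$. *Q.E.D.*

**Lemma B.5** *For small $\epsilon$, a chain transitive set $L$ that is disjoint from $\mathcal Q$ is a single point, which is a principal sink or a saddle.*

**Proof.** A stationary state with $x\le\bar x$ is within $O(|\bar x|)$ of $(1,1)$, by Lemma B.1 and the smoothness noted before (B.3). It therefore lies in $\mathcal Q$. By Lemma B.3, all stationary states outside $\mathcal Q$ are principal sinks or saddles.

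Suppose that $L$ has more than one point. By (F1), it avoids the basins of the principal sinks. By (F3), it contains a loop $\Gamma\subset\operatorname{int}\mathcal B$. Each of those basins is connected and meets $\partial\mathcal B$, so it lies outside $\Gamma$.

The connected set $\mathcal Q$, if nonempty, also lies outside $\Gamma$. If $A_2>0$, this is because $\mathcal Q$ meets $\mathcal W_\delta$ for small $\delta$. If $A_2<0$, then (B.3), (B.6) and $y^*>q$ give $\Psi_2<0$ on $\mathcal B\cap\{y_1\ge y_0,\ x_2\ge\bar x_2\}$. Since $\Psi_2=0$ at the highest point of $\Gamma$, the whole loop lies below the top side of $\mathcal Q$.

Let $\mathcal D$ be the compact invariant region bounded by $\Gamma$. Its stationary states are all saddles, and they are finite in number. A periodic orbit encloses total index $+1$, while a saddle has index $-1$. So $\mathcal D$ contains no periodic orbit. Each saddle has four separatrices, so $\mathcal D$ contains finitely many loops. Replace $\Gamma$ by one of them whose enclosed region is minimal.

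Take a point inside $\Gamma$ that is on no stable or unstable manifold of these saddles. This is possible because those manifolds have measure zero. By (F1) and (F3), both limit sets of its orbit contain a loop, and by minimality this loop is $\Gamma$.

Now take a short transversal at a nonstationary point of $\Gamma$. The successive intersections of the orbit with this transversal accumulate at that point in both time directions. But the successive intersections of a nonperiodic planar orbit with a transversal are strictly monotone. This is a contradiction. *Q.E.D.*

### B.2 Proof of the theorem

**Part [1].** Let $L$ be the set of accumulation points of $(a_t)$. By Lemmas 5.1, B.4 and B.5, $L$ is almost surely either a principal sink or a compact connected set of stationary states in $\operatorname{int}\mathcal Q$. We show that in the latter case it is a single point.

Suppose not. Since $\partial\Psi_1/\partial a_2<0$ on $\mathcal Q$, the set $L$ is a graph over a nondegenerate interval of values of $a_1$. Let $z$ be an interior point of this arc. Near $z$, the pair $(a_1,\Psi_1)$ is a $C^2$ coordinate system, and $L$ coincides with $\{\Psi_1=0\}$. Since $\Psi_2$ vanishes on $L$, we can write $\Psi=\Psi_1\cdot(1,m)$ near $z$, with $m$ of class $C^1$.

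At $z$ we have $\det J=0$ and $J_{12}J_{21}>0$, so $\operatorname{tr}J\neq0$. This trace equals $\nabla\Psi_1\cdot(1,m)$. Thus the field $(1,m)$ is transversal to $L$. For $a$ near $z$, follow the integral curve of $(1,m)$ from $a$ to $L$, and let $I(a)$ be the first coordinate of the point reached. The function $I$ is $C^1$, is constant along orbits of $\Psi$, and equals $a_1$ on $L$.

The sequence $\tilde a_t$ of Lemma 5.1 approaches $L$, has vanishing steps, and accumulates at both ends of the arc. So for a small $\delta>0$, its first coordinate crosses $[z_1-\delta,z_1+\delta]$ infinitely often. During a late crossing it stays near $z$, and $I$ changes by $2\delta+o(1)$. But this change is at most a constant times a tail of the series (5.2), a contradiction.

Hence $a_t\to a_\infty$ and $P(a_t)\to P(a_\infty)$. By the strong law for martingale differences, every accumulation point of the outcome frequencies is invariant for $P(a_\infty)$, and so equals $\sigma_{a_\infty}$. If $a_\infty\in\mathcal Q$, the players cooperate. Otherwise $a_\infty$ is a principal sink, which lies in $N_\rho(\mathcal K)$.

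**Part [2].** Apply Lemma 5.1[3] to the principal sinks, and recall that $\mathcal K=\emptyset$ exactly when $A_1,A_2<0$.

**Part [3].** If (6.4) fails, then $\mathcal Q=\emptyset$ and we are done. Otherwise $\theta>\theta^*$ requires $A_1,A_2>0$. Put $\bar A=\sqrt{A_1A_2}$ and $\bar B=\sqrt{B_1B_2}$. For every positive vector $v$,

$$\frac{q^4\beta_1(v)\beta_2(v)}{v_1v_2}=\bar B^2+\bar A^2-A_1B_2\frac{v_1}{v_2}-A_2B_1\frac{v_2}{v_1}\le(\bar B-\bar A)^2.\tag{B.10}$$

Equality holds if $A_1B_2v_1^2=A_2B_1v_2^2$, and both $\beta_i(v)$ are then positive.

By Lemma 5.1[2], it suffices to show that all stationary states in $\mathcal Q$ are saddles when $\bar x$ and $\epsilon$ are small. Consider any sequence of stationary states with $\epsilon\to0$, $x\to0$ and $x/|x|\to v$. As in Lemma B.3, $v$ is positive.

Fix $\theta'\in(\theta^*,\theta)$. Since $(1-a_i)/\epsilon\to\infty$, regularity gives $d_i\ge\theta'x_i/(1-a_i)$ eventually. Let $\bar d=\sqrt{d_1d_2}/q^2$. By (B.4) and (B.10),

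$$\liminf\bar d\ \ge\ \frac{\theta'}{\bar B-\bar A}\ >\ \frac1{\bar B+\bar A}.$$

By (B.4), (B.5) and the inequality of arithmetic and geometric means,

$$\det J\le1+o(1)-(2\bar A+o(1))\,\bar d-(\Delta+o(1))\,\bar d^{\,2}.$$

Finally,

$$1-2\bar Ad-\Delta d^2=\big(1-(\bar B+\bar A)d\big)\big(1+(\bar B-\bar A)d\big).$$

So $\det J$ is eventually negative, as required.

**Part [4].** Since $\theta^*>0$, condition (6.4) holds. For positive $v$ with $\beta_1(v),\beta_2(v)>0$, put

$$r_i=\frac{v_i}{q^2\beta_i(v)},\qquad\chi=\Delta r_1r_2.$$

The identity $(1+A_1r_1)(1+A_2r_2)=B_1B_2r_1r_2$ gives

$$A_1r_1+A_2r_2=\chi-1.\tag{B.11}$$

We can choose $v$ with $\theta\chi<1$. If $A_1,A_2>0$, the case of equality in (B.10) gives $\chi=1/\theta^*$. If $A_i<0<A_j$, then $\chi\to0$ as $v_j/v_i\to0$. Having chosen $v$, define $\lambda_i$ by $(\lambda_i\beta_i(v))^{-\theta}=v_i$.

Let $\eta>0$ solve $K(\eta/\epsilon)=\eta$. As $\epsilon\to0$, we have $\eta\to0$ and $\eta/\epsilon\to\infty$. Write $a=(1,1)-\eta\zeta$. The assumption on $K$ implies that

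$$\frac{x_i}\eta=\frac{K(\lambda_i\zeta_i\eta/\epsilon)}{K(\eta/\epsilon)}\to(\lambda_i\zeta_i)^{-\theta}$$

in $C^1$ on compact subsets of $(0,\infty)$. By (B.4), the mean dynamics converge locally in $C^1$ to

$$\dot\zeta=\beta\big((\lambda_1\zeta_1)^{-\theta},(\lambda_2\zeta_2)^{-\theta}\big)-\zeta.$$

The point $\zeta=\beta(v)$ is stationary. By (B.11), the Jacobian there has trace $\theta(\chi-1)-2<0$ and determinant

$$1-\theta(\chi-1)-\theta^2\chi=(1+\theta)(1-\theta\chi)>0.$$

So for small $\epsilon$, (5.1) has a sink that tends to $(1,1)$ and at which $x\to0$. Lemma 5.1[3] gives cooperation with positive probability.

In a symmetric game, our choice has $v_1=v_2$ and hence $\lambda_1=\lambda_2$. The common value can be absorbed into $\epsilon$. *Q.E.D.*

## C Proof of Theorem 6.3

Recall from Section 6.2 that $y^\circ<y^*<q$, $B>3$ and $B>A$. Fix $0<y'<y^\circ<y''<y^*$. We first construct a cycle with a discontinuous rule for player 2, and then smooth that rule.

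**The rules.** Let $\eta>0$ be small, let $\epsilon=\eta^2$, and let $\kappa$ be close to $B/A$. Choose a smooth $k_1$ that equals $q$ on $(-\infty,-\epsilon]$ and $\eta$ on $[\epsilon,1+g+\ell]$, with $k_1'<0$ on $(-\epsilon,\epsilon)$ and $k_1(0)=q/2$. Let $k_2$ equal $q$ on $(-\infty,0)$ and $\kappa\eta$ on $(0,1+g+\ell]$. Beyond $1+g+\ell$, let both functions decrease smoothly toward zero while staying positive. Those arguments never occur on $V$.

Consider the region $\{y_1\ge y',\ a_1\le1-\epsilon,\ 1/2\le a_2<1+g\}$. There the only switching probabilities that vary are $y=y_1$ and $x_2\in\{q,\kappa\eta\}$. So we can write

$$\Psi(a)=\varphi^+(y)-a\quad\text{if }a_2>1,\qquad\Psi(a)=\varphi^-(y)-a\quad\text{if }a_2<1.$$

Both $\varphi^+$ and $\varphi^-$ are smooth in $(y,\kappa,\eta)$, up to and including $\eta=0$. At $\eta=0$, $\varphi^+(y)=\varphi(y,q)$ and $\varphi^-(y)=(1,1)$.

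Below the line $a_2=1$, the balance equations give, to first order in $\eta$,

$$\sigma_{DD}=\frac{\eta(1+\kappa)}{qy},\qquad\sigma_{CD}=\frac{\eta(\kappa+p)}{q^2},\qquad\sigma_{DC}=\frac\eta q+(1-y)\sigma_{DD}.$$

Hence, as $\eta\to0$,

$$
\frac{\varphi_2^-(y)-1}\eta\to\frac{\kappa A-B}{q^2}-\frac{(1+\kappa)(2+\ell)}q\Big(\frac1y-\frac1q\Big),\qquad
\frac{\varphi_1^-(q)-1}\eta\to\frac{A-\kappa B}{q^2},
$$

in $C^1$ with respect to $(y,\kappa)$. For small $\eta$, there is therefore $\kappa_\eta$ near $B/A$ at which $\varphi_2^-(q)=1$. For $\kappa$ near $\kappa_\eta$, three properties hold:

- $\varphi_2^-$ is strictly increasing in $y\in[y',q]$;
- $\varphi_2^-(q)$ is strictly increasing in $\kappa$;
- $\varphi_1^-(q)<1-\epsilon$, because $B>A$ and $\epsilon=\eta^2$.

**One lap.** Let $\mathcal I=\{a_2=1,\ y'\le y_1\le y''\}$. On $\mathcal I$, both $\varphi_2^+$ and $\varphi_2^-$ are below $1$, so orbits cross $\mathcal I$ downward and transversally.

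For $\kappa=\kappa_\eta$, we have $\varphi_2^-\le1$ and $\varphi^-=(1,1)+O(\eta)$. Every orbit from $\mathcal I$ therefore moves right, stays strictly below $a_2=1$, and reaches $a_1=1-\sqrt\eta$. By compactness of $\mathcal I$ and transversality, this remains true for some $\kappa$ slightly above $\kappa_\eta$. Fix such a $\kappa$.

The orbit continues in a straight line toward $\varphi^-(q)$, which now lies above $a_2=1$. It therefore meets that line at a point with $1-\sqrt\eta<a_1<1-\epsilon$. There both $\varphi_2^+$ and $\varphi_2^-$ exceed $1$, so it crosses upward and transversally.

Next it moves in a straight line toward $\varphi^+(q)=(1-B/3,\,1+A/3)+O(\eta)$. It reaches $a_1=\epsilon$ at a point that tends to $(0,1+A/B)$ as $\eta\to0$.

By (6.3), $\varphi_1^+$ is negative on $[y'',q]$ and positive at $y'$, with bounds independent of small $\eta$. So the orbit enters the strip $y'<y_1<y''$ in time $O(\epsilon)$, and remains in it while $a_2\ge1$. In this strip $\varphi_2^+<1$. The orbit thus descends to an interior point of $\mathcal I$.

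We have obtained a return map that sends $\mathcal I$ into its interior. For small $\eta$, every lap is within Hausdorff distance $\rho/2$ of $\mathcal T$.

**Smoothing.** With $\eta$ and $\kappa$ fixed, change $k_2$ on $(-\epsilon',\epsilon')$ so that it becomes smooth and nonincreasing, with $k_2(0)=q/2$. Property [1] holds if $\eta$ and $\epsilon'$ are small.

Near the laps, this changes only $x_2$, and only in the layer $|a_2-1|<\epsilon'$. The variable $x_2$ enters a single row of $P(a)$, and does so affinely. Hence, for an intermediate value of $x_2$, the invariant distribution is a convex combination of those for the two extreme values.

At both crossings of the layer, $\Psi_2$ therefore keeps its sign and stays bounded away from zero. Each crossing takes time $O(\epsilon')$. As $\epsilon'\to0$, the laps of the smooth system converge, uniformly over $\mathcal I$, to those described above. For small $\epsilon'$, its return map $\Pi$ is continuous and sends $\mathcal I$ into its interior, and every lap is within Hausdorff distance $\rho$ of $\mathcal T$.

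The orbits through $\bigcap_n\Pi^n(\mathcal I)$ form an attractor. Each of them is a succession of laps. So every nonempty compact invariant subset of this attractor is within Hausdorff distance $\rho$ of $\mathcal T$. Lemma 5.1 now gives property [2]. *Q.E.D.*
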